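\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thA}{Theorem A}
\newtheorem*{thB}{Theorem B}
\newtheorem*{thC}{Theorem C}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\ii}[1]{\operatorname{I}\{#1\}}
\newcommand{\dist}{\operatorname{dist}}
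\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ave}{\operatorname*{ave}}

\title{Exact Minimax Risk of Vapnik--Chervonenkis Classes\\ under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax expected excess risk (EER) of binary classification under bounded label noise. The result holds for every hypothesis class of finite Vapnik--Chervonenkis dimension $d$, every sample size $m$, and every noise margin $b\in[\sqrt{d/m},1)$. Let $\ell$ be the logarithm of the largest number of labelings of at most $mb^2$ points that the class realizes within Hamming distance $d$ of one of its members. Put $A=\ell/\ln\frac{1+b}{1-b}$ and $B=d/b$. Then the minimax EER is within universal constant factors of $(A+B)/m$, and it is asymptotically equal to $A/m$ whenever $A/B\to\infty$. Thus the exact constant is obtained whenever a class is harder, by an unbounded factor, than the easiest class of its dimension. For the hardest classes, the minimax EER is asymptotic to $d\ln(mb^2/d)/(m\ln\frac{1+b}{1-b})$ as soon as $mb^2/d\to\infty$ with $b$ bounded away from $1$. For halfspaces in $\mathbb R^k$, with $k\ge2$ and $b$ fixed, it is asymptotic to $\lfloor k/2\rfloor\ln m/(m\ln\frac{1+b}{1-b})$. On some hardest classes, every proper learning algorithm, including every empirical risk minimizer, loses a factor of at least $2$.
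\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\X$ be a nonempty set and let $\Y:=\{-1,1\}$. A \emph{hypothesis class} is a set $\HH\subseteq\Y^\X$. Its Vapnik--Chervonenkis (VC) dimension $d$ is the largest size of a subset of $\X$ on which $\HH$ realizes every labeling. We assume that $d<\infty$ and, to exclude trivial cases, that $\HH$ has at least three members.

All distributions $D$ on $\X\times\Y$ will be finitely supported, so that no question of measurability arises. For $(X,Y)$ with distribution $D$, write $p(x):=\P(X=x)$ and $\beta(x):=\E(Y|X=x)$. The \emph{excess risk} of a map $f\colon\X\to\Y$ is
\[
\Delta(f,D):=\P(f(X)\ne Y)-\min_{h\in\HH}\P(h(X)\ne Y).
\]
A \emph{learning algorithm} $L$ receives a sample $Z_m^D$ of $m$ independent copies of $(X,Y)$ and returns, possibly at random, a map from $\X$ to $\Y$. It is \emph{proper} if that map always lies in $\HH$. Its \emph{expected excess risk} (EER) is $\E\Delta(L(Z_m^D),D)$. Put $\nu:=m/d$.

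In the agnostic model $D$ is unrestricted, and the minimax EER is of order $1/\sqrt\nu$ for every class. Kontorovich and Pinelis \cite{KP} found the exact constant for the \emph{easiest} class of a given dimension.

\begin{thA}
The infimum of the agnostic minimax EER over all classes of VC dimension $d$ is asymptotic to $c_\infty/\sqrt\nu$ as $\nu\to\infty$, where $c_\infty=0.16997\dots$. It is attained by the class of all labelings of $d$ points. For that class, every empirical risk minimizer is asymptotically minimax.
\end{thA}

They left open the corresponding constant $c^{\mathsf{UB}}$ for the \emph{hardest} classes. More generally, one would like to have the exact risk of an arbitrary class. The proof of Theorem~A splits the problem into $d$ independent tests, and a general class admits no such splitting.

We study this question under the bounded noise condition. For $b\in(0,1]$, let $\D_b(\HH)$ consist of the distributions $D$ for which some $h^*\in\HH$ satisfies
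\[
\beta(x)h^*(x)\ge b\quad\text{whenever }p(x)>0.
\]
In other words, each label given by $h^*$ is flipped with a probability that may depend on $x$ but does not exceed $(1-b)/2$. For such $D$,
\begin{equation}\label{eq:excess}
\Delta(f,D)=\sum_x p(x)\,|\beta(x)|\,\ii{f(x)\ne h^*(x)}.
\end{equation}
The quantity of interest is
\begin{equation}\label{eq:R}
\RR_m(\HH,b):=\inf_L\ \sup_{D\in\D_b(\HH)}\E\Delta\big(L(Z_m^D),D\big),
\end{equation}
where $L$ ranges over all learning algorithms. The value $b=1$ gives the noiseless model. At the other end, the distributions behind Theorem~A have margins of order $1/\sqrt\nu$, and $\RR_m(\HH,b)$ has the agnostic order $1/\sqrt\nu$ for all $b\le1/\sqrt\nu\le1$. The basic result for the range in between is due to Massart and N\'ed\'elec \cite{MN}.

\begin{thB}
There are universal constants $c,C>0$ such that, for $d\ge2$ and $1/\sqrt\nu\le b\le1$,
\[
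\frac{c}{\nu b}\le\RR_m(\HH,b)\le\frac{C\ln(e\nu b^2)}{\nu b}.
\]
\end{thB}

It is also shown in \cite{MN} that the logarithm is needed for some classes, by a lower bound that carries a factor $1-b$. The gap in Theorem~B was narrowed by means of Alexander's capacity function in \cite{GK,RR}. The closest earlier work is that of Zhivotovskiy and Hanneke \cite{ZH}. They bound the risk of empirical risk minimization by a fixed point of a local empirical entropy. They also give a lower bound in terms of such a fixed point, which involves a pseudoconvexity constant of the class and again the factor $1-b$. All of these bounds hold up to unspecified constant factors.

In this paper the gap in Theorem~B is closed for every class and every margin, by an explicit formula. The formula gives the exact constant whenever the minimax EER exceeds the lower bound of Theorem~B by an unbounded factor.

Two known facts about prediction will be used. A \emph{leave-one-out rule} for points $x_1,\dots,x_M$, not necessarily distinct, guesses each label $y_i$ from the points and the labels $y_j$ with $j\ne i$.

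\begin{thC}
{\rm(i) (Haussler, Littlestone and Warmuth \cite{HLW}; see also \cite{H95}.)} There is a deterministic learning algorithm whose expected error probability, after $t$ independent examples labeled without noise by a member of $\HH$, is at most $d/(t+1)$.

{\rm(ii) (Mathiasen, Qian and Zhivotovskiy \cite[Theorem~2]{MQZ}.)} Every finite sequence of points has a deterministic leave-one-out rule with the following property. If a sequence of labels differs in at most $k$ places from the labels given by some $h\in\HH$, then the rule makes at most $k+120\sqrt{dk}+7202\,d$ mistakes on it.
\end{thC}

The results are stated and discussed in Section~\ref{results} and proved in Section~\ref{proofs}. The combinatorial lemmas are deferred to Appendices~\ref{app:count} and~\ref{app:regular}. Table~\ref{tab} lists the symbols that are used throughout.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
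symbol & meaning & defined in\\ \hline
$d$, $m$, $\nu$ & VC dimension, sample size, $m/d$ & Section~\ref{sec:intro}\\
$b$, $\D_b(\HH)$ & margin, admissible distributions & Section~\ref{sec:intro}\\
$\RR_m(\HH,b)$ & minimax EER & \eqref{eq:R}\\
$N(n,k)$ & local growth function & \eqref{eq:N}\\
$\ell(n)$ & $\ln N(n,d)$ & \eqref{eq:ell}\\
$\la$, $A$, $B$ & log-odds of a label, the two terms of the risk & \eqref{eq:AB}\\
$\dist$, $\rho$, $\ka$ & Hamming distance, parameters of the algorithm & \eqref{eq:params}
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

\section{Results: statements and discussion}\label{results}

The letter $C$ stands for positive universal constants, whose values may change from one occurrence to the next. We write $u\asymp v$ if $v/C\le u\le Cv$, and $u\sim v$ if $u/v\to1$.

For a finite set $S\subseteq\X$ and $h_0\in\HH$, let $\G(S,h_0)$ be the family of all sets $\{x\in S\colon h(x)\ne h_0(x)\}$ with $h\in\HH$. This family has VC dimension at most $d$. For real $n,k\ge0$, define the \emph{local growth function}
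\begin{equation}\label{eq:N}
N(n,k):=\max_{|S|\le n,\ h_0\in\HH}\ \big|\{G\in\G(S,h_0)\colon|G|\le k\}\big|.
\end{equation}
Counts of this kind are known in discrete geometry as shallow-cell complexities. Only the radius $k=d$ enters our results, and we put
\begin{equation}\label{eq:ell}
\ell(n):=\ln N(n,d),\qquad\text{so that}\quad d\ln2\le\ell(n)\le d\ln(en/d)\quad\text{for }n\ge d.
\end{equation}
The first inequality comes from a shattered set, and the second from counting the subsets of size at most $d$. For $b\in(0,1)$, let
\begin{equation}\label{eq:AB}
\la:=\ln\frac{1+b}{1-b},\qquad A:=\frac{\ell(mb^2)}{\la},\qquad B:=\frac db.
\end{equation}
Our main result is the following.

\begin{theorem}\label{th:main}
For every class $\HH$, every $m$, and every $b\in(0,1)$ with $mb^2\ge d$,
\begin{equation}\label{eq:main}
\max\Big\{A-CA^{3/4}B^{1/4},\ \frac B{32}\Big\}\ \le\ m\,\RR_m(\HH,b)\ \le\ A+CA^{4/5}B^{1/5}+CB.
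\end{equation}
Hence $\RR_m(\HH,b)\asymp(A+B)/m$. Moreover,
\begin{equation}\label{eq:exact}
\RR_m(\HH,b)\sim\frac{\ell(mb^2)}{m\ln\frac{1+b}{1-b}}
\end{equation}
whenever $\HH$, $m$ and $b$ vary so that $A/B\to\infty$ or, equivalently, so that $\nu b\,\RR_m(\HH,b)\to\infty$.
\end{theorem}

Maximizing over $\HH$ gives the counterpart of Theorem~A for the hardest classes.

\begin{theorem}\label{th:hardest}
Let $\RR^{\mathsf{UB}}_{m,d}(b)$ be the supremum of $\RR_m(\HH,b)$ over all classes of VC dimension $d$. For $1/\sqrt\nu\le b<1$,
\begin{equation}\label{eq:hardest-order}
\RR^{\mathsf{UB}}_{m,d}(b)\asymp\frac1{\nu b}+\frac{\ln(\nu b^2)}{\nu\la}.
\end{equation}
Suppose that $m$, $d$ and $b$ vary so that
\begin{equation}\label{eq:regime}
(b/\la)\ln(\nu b^2)\to\infty,
\end{equation}
which is the case if $\nu b^2\to\infty$ and $b$ is bounded away from $1$. Then
\begin{equation}\label{eq:hardest}
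\RR^{\mathsf{UB}}_{m,d}(b)\sim\frac{\ln(\nu b^2)}{\nu\ln\frac{1+b}{1-b}}.
\end{equation}
\end{theorem}

The dimension may be fixed or growing here. By \eqref{eq:hardest-order}, as $b\to1$ the logarithm of Theorem~B is multiplied by a factor of order $1/\ln\frac1{1-b}$. This lies strictly between the factors $1-b$ and $1$ in the earlier lower and upper bounds.

Now fix the class. Its \emph{star number} \cite{HY} is the supremum of $|S|$ over the pairs $(S,h_0)$ such that $\G(S,h_0)$ contains all one-point subsets of $S$.

\begin{theorem}\label{th:fixed}
Fix $\HH$ and $b\in(0,1)$, and let $m\to\infty$. If the star number of $\HH$ is finite, then $m\,\RR_m(\HH,b)$ stays between two positive constants. If it is infinite, then $\ell(m)\ge\ln m$ and
\[
\RR_m(\HH,b)\sim\frac{\ell(m)}{m\ln\frac{1+b}{1-b}}.
\]
\end{theorem}

Thus the risk depends on the noise in exactly the same way for all classes of infinite star number. For linear classifiers, $\ell$ can be evaluated.

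\begin{theorem}\label{th:half}
Fix $k\ge2$ and $b\in(0,1)$, and let $\HH$ be the class of all affine halfspaces in $\mathbb R^k$. Then, as $m\to\infty$,
\[
\RR_m(\HH,b)\sim\frac{\lfloor k/2\rfloor\,\ln m}{m\ln\frac{1+b}{1-b}}.
\]
\end{theorem}

The last assertion of Theorem~A does not carry over to the hardest classes under bounded noise.

\begin{proposition}\label{prop:proper}
Under condition \eqref{eq:regime}, there are classes $\HH$ of VC dimension $d$ with $\RR_m(\HH,b)\sim\RR^{\mathsf{UB}}_{m,d}(b)$ on which every proper learning algorithm has maximum EER at least $(2-o(1))\,\RR_m(\HH,b)$ over $\D_b(\HH)$.
\end{proposition}

We next describe the algorithm that attains the upper bound in \eqref{eq:main}. Put $M:=m+1$. It is enough to specify a randomized leave-one-out rule for every sequence $x_1,\dots,x_M$. To classify a point $x$, the algorithm inserts $x$ into the sample at a uniformly random position and applies the rule at that position.

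Write $h_i:=h(x_i)$, take $\ga\in(0,1/6]$, and put
\begin{equation}\label{eq:params}
\dist(h,h'):=|\{i\colon h_i\ne h'_i\}|,\qquad\rho:=\frac d{b^2},\qquad\ka:=\frac{\ga(1-b^2)\la}{2b}.
\end{equation}
A set of hypotheses is \emph{$s$-separated} if its pairwise distances exceed $s$. Fix a maximal $\rho$-separated set $\CC\subseteq\HH$. Let $\tau_1,\dots,\tau_M$ be independent and uniform on $[0,1]$. When $y_i$ is to be guessed, condition on $2\ga<\tau_i<1-\ga$ and proceed as follows.
\begin{enumerate}
\item \emph{Experts.} For $c\in\CC$, let $g^c$ maximize $\sum_{j\colon\tau_j\le\ga}y_jh_j$ over all $h\in\HH$ with $\dist(h,c)\le\rho$. Ties are broken in a fixed way.
\item \emph{Initial weights.} Let $(\mu_c)_{c\in\CC}$ be the probability vector proportional to
\[
\exp\Big\{\frac b2\sum_{j\colon\ga<\tau_j\le2\ga}y_jg^c_j\Big\}.
\]
\item \emph{Vote.} For $2\ga<s<1-\ga$ and each index $r$, let $u_r(s)$ be the average of $g^c_r$ over $c\in\CC$ with weights proportional to
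\[
\mu_c\prod_{j\colon2\ga<\tau_j<s}(1+by_jg^c_j).
\]
Let $U(s):=\{r\colon\tau_r\ge s,\ |u_r(s)|<1-\ka\}$ be the set of \emph{undecided} indices.
\item \emph{Decision.} If $i\notin U(\tau_i)$, guess $\hat y_i:=\sgn u_i(\tau_i)$. Otherwise, guess $y_i$ by the rule of Theorem~C(ii), applied to the points indexed by $U(\tau_i)$.
\end{enumerate}
None of these steps uses $y_i$.

The constant in \eqref{eq:exact} arises as follows. After steps 1 and 2, about $\ell(mb^2)$ nats of information on the target remain to be learned. A vote that is nearly unanimous and wrong gains about $\la$ nats per unit of excess loss. Divided votes gain less. However, they are confined to a small set of points, on which the VC dimension alone controls the loss.

\begin{remark}\label{rem:known}
The lower bounds use a fixed marginal $p$ and a constant flip probability $(1-b)/2$. So \eqref{eq:main} remains true if the marginal is disclosed to the algorithm, or if the noise is assumed to be uniform. The algorithm above uses $b$, and we make no claim about its computational cost.
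\end{remark}

\begin{remark}\label{rem:open}
When $A/B$ stays bounded, Theorem~\ref{th:main} gives the minimax EER only up to universal factors. This includes the window $\nu b^2=O(1)$. In particular, we do not determine the agnostic constant $c^{\mathsf{UB}}$ of \cite{KP}.
\end{remark}

\begin{remark}\label{rem:credit}
Several ingredients are borrowed. Step 3 is a progressive mixture in the sense of Barron \cite{Barron}, and step 2 is a localized prior in the spirit of Catoni \cite{Catoni}. A separate treatment of the points where good hypotheses disagree appears, for example, in \cite{BZ}. The bound on the posterior overlap in Lemma~\ref{lem:hidden} adapts the planting argument of \cite{NZ,MNSZ}. Appendix~\ref{app:count} uses a rank argument of Frankl and Pach \cite{FP} and a version of the shallow packing lemma \cite{H95,DEG,Mustafa}. For the class of all sets of at most $d$ points, \eqref{eq:exact} is an analogue of the exact risk of estimating a sparse Gaussian mean \cite{DJHS}.
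\end{remark}

\section{Proofs}\label{proofs}

We prove the upper bound in Theorem~\ref{th:main}, then its lower bounds, and then Theorems~\ref{th:hardest}--\ref{th:half} and Proposition~\ref{prop:proper}. Throughout, $\ell:=\ell(mb^2)=\la A$. Since $\la=\int_0^b2(1-t^2)^{-1}dt$,
\begin{equation}\label{eq:la}
2b\le\la\le\frac{2b}{1-b^2},\qquad\text{whence}\qquad 2d\le\la B\quad\text{and}\quad0<\ka\le\ga.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Take $D\in\D_b(\HH)$, with target $h^*$. Once an independent test point is inserted, the $M$ points are independent and identically distributed, and they are independent of the position of insertion. Condition on these points. The labels $y_i$ are then independent, with $\E y_i=a_ih_i^*$ and $a_i\in[b,1]$.

Let the $\tau_i$ be unconditioned, and put $I:=\{i\colon2\ga<\tau_i<1-\ga\}$. By \eqref{eq:excess}, $M$ times the EER is the average, over the points, of
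\begin{equation}\label{eq:total}
\frac1{1-3\ga}\,\E\sum_{i\in I}a_i\ii{\hat y_i\ne h_i^*}.
\end{equation}
We bound \eqref{eq:total} for each sequence of points. Fix $c^*\in\CC$ with $\dist(c^*,h^*)\le\rho$, and put
\[
g^*:=g^{c^*},\qquad\mathcal E:=\sum_{i=1}^Ma_i\ii{g^*_i\ne h^*_i}.
\]

\emph{The expert $g^*$.} The variables $\zeta_j:=y_j\ii{\tau_j\le\ga}-\ga a_jh^*_j$ are independent and centered, and each lies in an interval of length $2$. Since $h^*$ is a competitor in the definition of $g^*$,
\[
0\le\sum_{j\colon\tau_j\le\ga}y_j(g^*_j-h^*_j)=\sum_j\zeta_j(g^*_j-c^*_j)+\sum_j\zeta_j(c^*_j-h^*_j)-2\ga\mathcal E.
\]
The last sum has mean zero. So Lemma~\ref{lem:width} gives $2\ga\E\mathcal E\le C\sqrt{\rho\ell}=C\sqrt{AB\la/b}$. If $b\le1/2$, then $\la/b\le8/3$. If $b>1/2$, we use instead that $\mathcal E\le2\rho\le4B$. In both cases,
\begin{equation}\label{eq:expert}
\E\mathcal E\le C\sqrt{AB}/\ga+4B.
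\end{equation}

\emph{The initial weight of $g^*$.} Put
\[
\sigma_c:=\frac b2\sum_{j\colon\ga<\tau_j\le2\ga}y_j(g^c_j-h^*_j),\qquad\text{so that}\qquad
\ln\frac1{\mu_{c^*}}=-\sigma_{c^*}+\ln\sum_{c\in\CC}e^{\sigma_c}.
\]
Condition on the set $\{j\colon\tau_j\le\ga\}$ and on the labels in it. This fixes all the experts. Each remaining index has $\tau_j\le2\ga$ independently with probability $\ga':=\ga/(1-\ga)\le1/5$. It follows that $\E(-\sigma_{c^*})\le b\E\mathcal E$.

Next, $\E\exp\{-by_jh^*_j\}\le\cosh b-b\sinh b\le1-b^2/2$. The number of remaining indices at which $g^c$ differs from $h^*$ is at least the corresponding number for $c$, minus $\rho$. Taking the conditional expectation and then removing the conditioning, we get
\[
\E e^{\sigma_c}\le(1-\ga'b^2/2)^{-\rho}\,(1-\ga b^2/2)^{\dist(c,h^*)}\le\exp\{d-\ga b^2\dist(c,h^*)/2\}.
\]
By Lemma~\ref{lem:packing}, for each integer $k\ge1$ at most $e^\ell(2k)^{Cd}$ members of $\CC$ lie within distance $k\rho$ of $h^*$. Since $b^2\rho=d$,
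\[
\sum_{c\in\CC}\E e^{\sigma_c}\le e^{\ell+d}\sum_{k\ge1}\Big[(2k)^Ce^{-\ga(k-1)/2}\Big]^d
\le e^{\ell+d}\Big[\sum_{k\ge1}(2k)^Ce^{-\ga(k-1)/2}\Big]^d.
\]
The last sum is bounded by a fixed power of $1/\ga$. Hence, by Jensen's inequality,
\begin{equation}\label{eq:weight}
\E\ln(1/\mu_{c^*})\le\ell+Cd\ln(1/\ga)+b\E\mathcal E.
\end{equation}

\emph{The information gained by the votes.} Write $u_i:=u_i(\tau_i)$ for $i\in I$. When the factors are taken in the order of the times $\tau_i$, the following product telescopes:
\begin{equation}\label{eq:telescope}
\prod_{i\in I}(1+by_iu_i)=\sum_{c\in\CC}\mu_c\prod_{i\in I}(1+by_ig^c_i)\ge\mu_{c^*}\prod_{i\in I}(1+by_ig^*_i).
\end{equation}
For $a\in[b,1]$ and $u\in[-1,1]$, let
\[
\varphi(a,u):=\frac{1+a}2\ln\frac{1+b}{1+bu}+\frac{1-a}2\ln\frac{1-b}{1-bu}.
\]
Then $\varphi(a_i,uh_i^*)=\E\ln\frac{1+by_ih_i^*}{1+by_iu}$. Also, $\varphi(a,1)=0$ and $\varphi(a,-1)=a\la$. Given the times, a label $y_i$ with $i\in I$ is independent of $(u_i,g^*)$. So \eqref{eq:telescope}, followed by \eqref{eq:weight}, \eqref{eq:expert} and \eqref{eq:la}, yields
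\begin{equation}\label{eq:budget}
\E\sum_{i\in I}\varphi(a_i,u_ih^*_i)\le\E\ln\frac1{\mu_{c^*}}+\la\E\mathcal E\le\la Q,\qquad
Q:=A+\frac C\ga\big(\sqrt{AB}+B\big).
\end{equation}

We now bound $\varphi$ from below. Differentiation gives
\[
0\le-\frac{\partial\varphi}{\partial u}=\frac{b(a-bu)}{1-b^2u^2}\le\frac{2ab}{1-b^2}.
\]
Hence $\varphi\ge0$ and, by the choice of $\ka$,
\begin{equation}\label{eq:wrong}
\varphi(a,u)\ge(1-\ga)a\la\quad\text{if }u\le-1+\ka.
\end{equation}
Put $\eta:=(1-b)/2$. If $u\le1-\ka$, then
\begin{equation}\label{eq:undecided}
\varphi(a,u)\ge\int_0^\ka\frac{b^2v\,dv}{1-b^2(1-v)^2}\ge\frac{b^2\ka^2/2}{1-b^2+2b^2\ka}
=\frac{\ga^2(1-b^2)\la^2}{8(1+\ga b\la)}\ge\frac{\ga^2\eta b\la}6.
\end{equation}
The last step uses $1+\ga b\la\le3\la/(2b)$ and $1-b^2\ge2\eta$.

By \eqref{eq:budget} and \eqref{eq:wrong}, the indices decided by the vote contribute
\begin{equation}\label{eq:decided-loss}
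\E\sum_{i\in I}a_i\ii{i\notin U(\tau_i),\ \hat y_i\ne h^*_i}\le\frac Q{1-\ga}.
\end{equation}
By \eqref{eq:budget} and \eqref{eq:undecided}, the expected number $\bar n$ of indices $i\in I$ with $i\in U(\tau_i)$ satisfies
\begin{equation}\label{eq:nbar}
\eta\bar n\le\frac{6Q}{\ga^2b}.
\end{equation}

\emph{The undecided indices.} Fix $s\in(2\ga,1-\ga)$. Let $F_i(s):=a_i$ if $i\in U(s)$ and the rule of Theorem~C(ii), applied to $U(s)$, guesses $-h^*_i$ at $i$. Otherwise, let $F_i(s):=0$.

Condition on the indices with $\tau_j<s$, together with their times and labels. This fixes $U(s)$ and does not change the joint distribution of the labels in $U(s)$. The expected number of errors of $h^*$ on $U(s)$ is at most $\eta|U(s)|$. Each guess is independent of the label being guessed. Therefore the conditional mean of $\sum_iF_i(s)$ equals the expected number of mistakes of the rule minus that of $h^*$. By Theorem~C(ii) and Jensen's inequality,
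\[
\E\sum_iF_i(s)\le C\sqrt{d\eta\E|U(s)|}+Cd.
\]
As a function of $\tau_i$, the variable $F_i(s)$ vanishes on $[0,s)$ and is constant on $[s,1]$. The same is true of $\ii{i\in U(s)}$. Consequently,
\[
\E\sum_{i\in I}F_i(\tau_i)=\int_{2\ga}^{1-\ga}\E\sum_iF_i(s)\,\frac{ds}{1-s}
\qquad\text{and}\qquad
\bar n=\int_{2\ga}^{1-\ga}\E|U(s)|\,\frac{ds}{1-s}.
\]
The measure $ds/(1-s)$ gives mass at most $1/\ga$ to the interval of integration. By the Cauchy--Schwarz inequality and \eqref{eq:nbar}, the undecided indices thus contribute
\begin{equation}\label{eq:undecided-loss}
\E\sum_{i\in I}F_i(\tau_i)\le C\sqrt{d\eta\bar n/\ga}+Cd/\ga\le C\sqrt{BQ/\ga^3}+CB/\ga\le\ga Q+CB/\ga^4.
\end{equation}

Finally, $Q\le(1+\ga)A+CB/\ga^3$. By \eqref{eq:decided-loss} and \eqref{eq:undecided-loss}, the quantity \eqref{eq:total} is therefore at most $(1+C\ga)A+CB/\ga^4$. The choice $\ga=\frac16\min\{1,(B/A)^{1/5}\}$ gives the upper bound in \eqref{eq:main}.
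\end{proof}

The lower bound uses the following structure. Let $S_1,\dots,S_j$ be disjoint finite subsets of $\X$, where $1\le j\le d$, and let $x_0$ be a point outside them. A nonempty family $\T\subseteq S_1\times\dots\times S_j$ is \emph{regular}, with \emph{branching numbers} $K_1,\dots,K_j$, if each initial segment of length $i-1$ of a member of $\T$ extends to exactly $K_i$ such segments of length $i$. We also regard each $T\in\T$ as a set of $j$ points. We say that $\HH$ \emph{realizes} $\T$ if there is a labeling $f_0$ of $\{x_0\}\cup S_1\cup\dots\cup S_j$ such that, for each $T\in\T$, some $h_T\in\HH$ differs from $f_0$ on this set exactly at the points of $T$.

\begin{lemma}\label{lem:hidden}
Let $\HH$ realize a regular family $\T$, and put $V:=\sum_i\ln K_i$. Suppose that
\[
V\ge\la B\qquad\text{and}\qquad\sum_i|S_i|\ln K_i\le mb\la.
\]
Then $\la m\,\RR_m(\HH,b)\ge(1-2\theta)V$, where $\theta:=(\la B/V)^{1/4}$.
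\end{lemma}

\begin{proof}
Put $w_i:=(\ln K_i)/(1+\theta)$ and $W:=\sum_iw_i=V/(1+\theta)$. Let $w(x):=w_i$ for $x\in S_i$, and extend $w$ additively to sets. Give each $x\in\bigcup_iS_i$ the mass $p(x):=w(x)/(mb\la)$. These masses sum to at most $1$, and we give the remainder to $x_0$. Let $D_T$ and $D_0$ have marginal $p$, with $\beta=bh_T$ and $\beta=bf_0$ respectively. Then $D_T\in\D_b(\HH)$.

Draw $T$ uniformly from $\T$, and draw the sample from $D_T$. Let $\pi_x$ be the posterior probability that $x\in T$. Let $T'$ be drawn from the posterior distribution, independently of $T$ given the sample. By \eqref{eq:excess}, the output $f$ of any learning algorithm satisfies
\begin{equation}\label{eq:bayes}
\la m\E\Delta(f,D_T)\ge\sum_xw(x)\E\min\{\pi_x,1-\pi_x\}\ge\sum_xw(x)\E(\pi_x-\pi_x^2)=W-\E w(T\cap T').
\end{equation}
Since $W\ge(1-\theta)V$, it suffices to show that
\begin{equation}\label{eq:overlap}
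\E w(T\cap T')\le\theta V.
\end{equation}

Let $v_x$ be the number of examples at $x$ that disagree with $f_0$, minus the number that agree. For $G\in\T$, the likelihood ratio of the sample under $D_G$ to that under $D_0$ is $\prod_{x\in G}e^{\la v_x}$. With $\ave$ denoting the average over $G\in\T$, put
\[
Z:=\ave_G\prod_{x\in G}e^{\la v_x},\qquad Z':=\ave_G\,e^{\theta w(G\cap T)}\prod_{x\in G}e^{\la v_x}.
\]
Given $T$ and the sample, the mean of $e^{\theta w(T\cap T')}$ is $Z'/Z$. Also, $\E\ln Z$ is a relative entropy, and so is nonnegative. By Jensen's inequality,
\[
\theta\E w(T\cap T')\le\E\ln Z'.
\]

Now condition on $T=(T_1,\dots,T_j)$, on all the sample points, and on the labels at the points of $T$. The factors $e^{\la v_x}$ with $x\notin T$ are then independent, with mean $1$. So the conditional mean of $Z'$ is
\[
\ave_G\prod_{x\in G\cap T}e^{\theta w(x)+\la v_x}
\le\prod_{i=1}^j\Big(1+\frac{e^{\theta w_i+\la v_{T_i}}}{K_i}\Big)
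=\prod_{i=1}^j\big(1+e^{\la v_{T_i}-w_i}\big).
\]
The inequality holds by regularity: given $G_1,\dots,G_{i-1}$, the probability that $G_i=T_i$ is at most $1/K_i$.

Given only $T$, the variable $\la v_{T_i}$ has mean $\la mp(T_i)b=w_i$ and variance at most $\la^2mp(T_i)=w_i\la/b$. For a centered variable $\xi$ we have $\E\ln(1+e^\xi)\le\ln2+\frac12\E|\xi|$. Hence
\[
\theta\E w(T\cap T')\le d\ln2+\frac12\sum_{i=1}^j\sqrt{w_i\la/b}\le d\ln2+\frac12\sqrt{\la BV}\le\sqrt{\la BV}=\theta^2V,
\]
where we used $2d\le\la B\le V$. This proves \eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
The bound $A-CA^{3/4}B^{1/4}$ is nonpositive if $A/B\le C^4$. So we may assume that $A/B$ exceeds a large universal constant. By \eqref{eq:la}, $\ell/d\ge2A/B$.

Apply Lemma~\ref{lem:extract} with $n=mb^2$. It provides a regular family, realized by $\HH$, with $|S_i|\le2mb^2/\ell$ and $\ell-Cd\ln(\ell/d)\le V\le\ell$. In particular, $V\ge\ell/2\ge\la B$ and $\sum_i|S_i|\ln K_i\le2mb^2\le mb\la$. By Lemma~\ref{lem:hidden},
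\[
\la m\,\RR_m(\HH,b)\ge\ell-Cd\ln(\ell/d)-2\ell^{3/4}(\la B)^{1/4}\ge\ell-C\ell^{3/4}(\la B)^{1/4}.
\]
Division by $\la$ gives the first lower bound.

The second lower bound is classical, and we include the argument for completeness. Let $d':=\max\{d-1,1\}$. There are $d'$ points shattered by hypotheses that all agree at one further point. For $d=1$ this holds because $\HH$ has at least three members. Give each of the $d'$ points the mass $1/(4mb^2)$, and give the rest to the further point. Choose the target labels at the $d'$ points independently and uniformly, and let $|\beta|\equiv b$.

The distributions of $k$ independent labels with means $b$ and $-b$ have Hellinger affinity $(1-b^2)^{k/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-b^2)^k}\le b\sqrt k$. Each of the $d'$ points is sampled $1/(4b^2)$ times on average, so any algorithm mislabels it with probability at least $1/4$. By \eqref{eq:excess}, $m\,\RR_m(\HH,b)\ge d'/(16b)\ge B/32$.

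The remaining assertions of the theorem follow from \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hardest}]
By \eqref{eq:ell}, every class has $\ell\le d\ln(e\nu b^2)$. The class of all labelings of a large finite set with at most $d$ positive labels has $\ell\ge\ln\binom{\lfloor mb^2\rfloor}{d}\ge d\ln(\nu b^2/2)$. Since $d/\la\le B/2$, the largest possible value of $A$ differs from $d\ln(\nu b^2)/\la$ by at most $B$. Both assertions now follow from Theorem~\ref{th:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
If the star number is infinite, then $N(m,d)\ge m$ for all $m$. By Lemma~\ref{lem:count}, $\ell(m)-\ell(mb^2)$ is bounded. So \eqref{eq:exact} applies and gives the stated asymptotics.

Conversely, suppose that $\ell(n)$ is unbounded. By the sunflower lemma \cite{ER}, for every $s$ some family $\G(S,h_0)$ contains $s$ distinct sets of equal size whose pairwise intersections all coincide. Choose in each of these sets a point outside the common intersection. The chosen points show that the star number is at least $s$. Thus a finite star number makes $A$ bounded, and Theorem~\ref{th:main} completes the proof.
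\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:half}]
Here $d=k+1$. By \eqref{eq:exact}, it suffices to show that $N(n,d)$ is of exact order $n^{\lfloor k/2\rfloor}$, with constants depending on $k$.

Take $n$ points on the moment curve $t\mapsto(t,\dots,t^k)$. Any $\lfloor k/2\rfloor$ of them, with parameters $t_i$, are cut off from the others by the halfspace $\prod_i(t-t_i)^2\le\varepsilon$ for small $\varepsilon>0$. With $h_0$ negative on all $n$ points, we get $N(n,d)\ge\binom n{\lfloor k/2\rfloor}$.

For the reverse bound we use the sampling argument of Clarkson and Shor \cite{CS}. Take $h_0$ and $S$ with $k+1\le|S|\le n$. Every labeling of $S$ by a halfspace can be realized with no point on the boundary. So, after a small perturbation, we may assume that $S$ is in general position. The labelings then correspond to the open cones into which the hyperplanes $\{(z,t)\colon\langle z,x\rangle+t=0\}$, $x\in S$, divide $\mathbb R^{k+1}$. The closure of each cone has an extreme ray. Such a ray lies on exactly $k$ hyperplanes and is adjacent to $2^k$ cones. If the labeling is within distance $d$ of $h_0$, then the ray violates at most $d$ of the inequalities $h_0(x)(\langle z,x\rangle+t)\ge0$.

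Retain each inequality independently with probability $1/2$. With probability at least $2^{-k-d}$, a given ray of this kind has its $k$ defining inequalities retained and its violated ones discarded. It then lies in a one-dimensional face of the cone defined by the retained inequalities. If that cone is not pointed, at most two rays do so. If it is pointed, these rays correspond to the vertices of a polytope of dimension at most $k$ with at most $n$ facets. By the upper bound theorem \cite{McM}, there are $O(n^{\lfloor k/2\rfloor})$ such vertices. Taking expectations, we obtain $N(n,d)=O(n^{\lfloor k/2\rfloor})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
Let $t:=\lfloor\nu b^2/\ln(\nu b^2)\rfloor$. Let $\X$ consist of a point $x_0$ and disjoint blocks $S_1,\dots,S_d$ of size $t$. Let $\HH$ consist of the labelings that are positive at exactly one point of each block and negative elsewhere. Its VC dimension is $d$. Deleting $x_0$ and the positive points of one hypothesis shows that $N(mb^2,d)\ge(t-1)^d$. So, by Theorems~\ref{th:main} and~\ref{th:hardest},
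\[
\RR_m(\HH,b)\sim\frac{d\ln t}{m\la}\sim\RR^{\mathsf{UB}}_{m,d}(b).
\]

The hypotheses of Lemma~\ref{lem:hidden} eventually hold for $\T=S_1\times\dots\times S_d$ and $f_0\equiv-1$, with $V=d\ln t$ and $\theta\to0$. We use the notation of its proof. A proper algorithm returns $h_{\hat T}$ for some $\hat T\in\T$, and
\[
\la m\,\Delta(h_{\hat T},D_T)=2W-2w(T\cap\hat T).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:overlap},
\[
\E w(T\cap\hat T)=\E\sum_{x\in\hat T}w(x)\pi_x\le\Big(W\sum_xw(x)\E\pi_x^2\Big)^{1/2}\le\sqrt\theta\,V.
\]
So the EER, averaged over $T$, is at least $(2-o(1))V/(m\la)$.
\end{proof}

\appendix

\section{Inequalities for the local growth function}\label{app:count}

\begin{lemma}\label{lem:count}
For real $n\ge d$, $k\ge d$ and $K\ge1$,
\[
\ln N(n,k)\le\ell(n)+2d\ln(ek/d)\qquad\text{and}\qquad\ell(Kn)\le\ell(n)+d\ln(2eK).
\]
\end{lemma}

\begin{proof}
Take $S$ and $h_0$ with $|S|\le n$, and an integer $j$ with $d<j\le k$. Let $\G_j$ consist of the members of $\G(S,h_0)$ of size $j$.

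Following \cite{FP}, we first show that the matrix $(\ii{F\subseteq G})$, with rows $G\in\G_j$ and columns the $d$-subsets $F$ of $S$, has linearly independent rows. Suppose that real numbers $z_G$, not all zero, are such that $\Sigma(F):=\sum_{G\supseteq F}z_G$ vanishes whenever $|F|=d$. If $|F|<d$, then summing over the $d$-sets that contain $F$ gives $\binom{j-|F|}{d-|F|}\Sigma(F)=0$. On the other hand, $\Sigma(G)=z_G$ for $G\in\G_j$. So there is a minimal set $F$ with $\Sigma(F)\ne0$, and $|F|>d$. By inclusion--exclusion,
\[
\sum_{G\colon G\cap F=F'}z_G=(-1)^{|F\setminus F'|}\,\Sigma(F)\ne0\qquad\text{for all }F'\subseteq F.
\]
Thus $F$ is shattered, which is a contradiction.

A nonzero term in the expansion of a nonzero maximal minor now gives an injection $G\mapsto F_G$ on $\G_j$, with $F_G\subseteq G$ and $|F_G|=d$. Form $S'$ by retaining each point of $S$ independently with probability $d/j$. Then
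\[
\P(G\cap S'=F_G)=(d/j)^d(1-d/j)^{j-d}\ge(ej/d)^{-d}.
\]
The sets $G$ for which this event occurs give distinct members of $\G(S',h_0)$ of size $d$. Hence $|\G_j|\le(ej/d)^dN(n,d)$. Summing over $j$ and adding the sets of size at most $d$, we get $N(n,k)\le k(ek/d)^dN(n,d)$. Since $k\le(ek/d)^d$, the first inequality follows.

For the second inequality, let $n_0:=\lfloor n\rfloor\ge\max\{d,n/2\}$, and take $S$ with $n_0<|S|\le Kn$. A uniformly random $n_0$-subset of $S$ contains a given set of at most $d$ points with probability at least $\binom{n_0}d/\binom{|S|}d\ge(2eK)^{-d}$. So $\G(S,h_0)$ has at most $(2eK)^dN(n,d)$ members of size at most $d$.
\end{proof}

In the next two lemmas, $mb^2\ge d$, $\ell=\ell(mb^2)$ and $M=m+1$. The points $x_1,\dots,x_M$ are arbitrary, and $\dist$ and $\rho$ are as in \eqref{eq:params}.

\begin{lemma}\label{lem:packing}
Let $h_0\in\HH$ and $0<s\le\rho\le r$. Every $s$-separated subset $\mathcal P$ of $\{h\in\HH\colon\dist(h,h_0)\le r\}$ satisfies $\ln|\mathcal P|\le\ell+Cd\ln(2r/s)$.
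\end{lemma}

\begin{proof}
Draw $t:=\lfloor8dM/s\rfloor$ indices independently and uniformly from $\{1,\dots,M\}$. For $h\in\mathcal P$, let $f_h$ be the output of the algorithm of Theorem~C(i) on the corresponding points, labeled by $h$. Then $\E\dist(f_h,h)\le Md/(t+1)\le s/8$. The expected number of draws at which $h$ differs from $h_0$ is at most $tr/M\le8dr/s$.

By Markov's inequality, with probability at least $1/2$ we have both $\dist(f_h,h)\le s/2$ and at most $32dr/s$ such draws. Fix a sample for which both hold for at least half of the members of $\mathcal P$. Two of these members cannot agree on the sample, for they would share the same $f_h$ and be at distance at most $s$. Hence $|\mathcal P|\le2N(t,32dr/s)$. Since $t\le16mb^2\rho/s\le16mb^2r/s$, Lemma~\ref{lem:count} completes the proof.
\end{proof}

\begin{lemma}\label{lem:width}
Let $\zeta_1,\dots,\zeta_M$ be independent and centered, each with values in an interval of length $2$. For every $h_0\in\HH$,
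\[
\E\max_{h\in\HH\colon\dist(h,h_0)\le\rho}\ \sum_{i=1}^M\zeta_i\big(h(x_i)-h_0(x_i)\big)\le C\sqrt{\rho\ell}.
\]
\end{lemma}

\begin{proof}
We use chaining. Let $\mathcal P_0:=\{h_0\}$. For $j\ge1$, let $\mathcal P_j$ be a maximal $2^{-j}\rho$-separated subset of the ball of radius $\rho$ around $h_0$. For $h$ in this ball, let $h^{(j)}$ be a nearest member of $\mathcal P_j$. Then $\dist(h^{(j)},h^{(j-1)})\le3\cdot2^{-j}\rho$, and $\dist(h^{(j)},h)=0$ for large $j$.

By Hoeffding's lemma, $\sum_i\zeta_i(h^{(j)}_i-h^{(j-1)}_i)$ is sub-Gaussian with variance factor $12\cdot2^{-j}\rho$. By Lemma~\ref{lem:packing}, there are at most $\exp\{2\ell+Cdj\}$ pairs $(h^{(j)},h^{(j-1)})$. So the expected maximum is at most
\[
\sum_{j\ge1}\sqrt{24\cdot2^{-j}\rho\,(2\ell+Cdj)}\le C\sqrt{\rho\ell},
\]
because $\ell\ge d\ln2$.
\end{proof}

\section{Extraction of a regular family}\label{app:regular}

\begin{lemma}\label{lem:regular}
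Every nonempty family $\T\subseteq S_1\times\dots\times S_j$ has a regular subfamily with branching numbers $2^{k_1},\dots,2^{k_j}$, where the integers $k_i\ge0$ satisfy
\[
|\T|\le\prod_{i=1}^j2(k_i+1)(k_i+2)\,2^{k_i}.
\]
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Say that an initial segment of length $j-1$ has type $k$ if its number of extensions in $\T$ lies in $[2^k,2^{k+1})$. Since $\sum_{k\ge0}\frac1{(k+1)(k+2)}=1$, there is a $k$ such that the segments of type $k$ account for at least $|\T|/((k+1)(k+2))$ members of $\T$. There are then at least $|\T|/(2(k+1)(k+2)2^k)$ such segments. Apply the induction hypothesis to them, and keep exactly $2^k$ extensions of each segment that remains.
\end{proof}

\begin{lemma}\label{lem:extract}
Let $n\ge d$ and $\ell=\ell(n)$, and suppose that $\ell/d$ exceeds a sufficiently large universal constant. Then $\HH$ realizes a regular family in some product $S_1\times\dots\times S_j$ with $1\le j\le d$, such that
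\[
\max_i|S_i|\le\frac{2n}\ell\qquad\text{and}\qquad\ell-Cd\ln(\ell/d)\le\sum_{i=1}^j\ln K_i\le\ell.
\]
\end{lemma}

\begin{proof}
Let $S$ and $h_0$ attain the maximum that defines $N(n,d)$, and let $q:=\lceil\ell/d\rceil\ge3$. Since $e^\ell>2^d$, we have $|S|>d$ and hence $e^\ell\le(e|S|/d)^d$. So $|S|\ge de^{\ell/d-1}\ge dq$. For some $j$ with $1\le j\le d$, the family $\G(S,h_0)$ has at least $e^\ell/(d+1)\ge2^{-d}e^\ell$ members of size $j$.

Let $t:=\lceil|S|/(dq)\rceil$, so that $t\le2|S|/(dq)\le2n/\ell$. Add dummy elements to $S$ to bring its size to $dqt$, and partition the result uniformly at random into $dq$ numbered blocks of size $t$. A given $j$-set has one point in each of the first $j$ blocks with probability at least
\[
\frac{j!}{(dq)^j}\ge\frac{d!}{(dq)^d}\ge(eq)^{-d}.
\]
Fix a partition for which at least $(2eq)^{-d}e^\ell$ members of $\G(S,h_0)$ of size $j$ have this property. Let $S_1,\dots,S_j$ be its first $j$ blocks, without the dummy elements, and let $\T$ be the resulting family. Since $jt\le2|S|/q<|S|$, some $x_0\in S$ lies outside these blocks. Thus $\HH$ realizes every regular subfamily of $\T$, with $f_0=h_0$.

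Take the subfamily given by Lemma~\ref{lem:regular}, and put $V:=\sum_ik_i\ln2$. This subfamily has $e^V$ members, so $V\le\ell$. Set $k_i:=0$ for $j<i\le d$. By the concavity of the logarithm,
\[
\ln|\T|-V\le2\sum_{i=1}^d\ln(2k_i+4)\le2d\ln\Big(\frac{2\ell}{d\ln2}+4\Big).
\]
Together with $\ln|\T|\ge\ell-d\ln(2eq)$, this gives $V\ge\ell-Cd\ln(\ell/d)$.
\end{proof}

\end{document}
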